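# Minimax Rates of Least-Squares Regression in Reproducing Kernel Kreĭn Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal learning rates of least-squares regression with an indefinite kernel. Let the target have regularity $r$, let the spectrum have capacity exponent $p$, with $2r+p\ge1$, and let the negative part of the kernel have size $\varepsilon$. In a reproducing kernel Hilbert space (RKHS), the minimax risk from $m$ examples is of order $m^{-2r/(2r+p)}$. We prove that in a reproducing kernel Kreĭn space (RKKS) it has a second term, of exact order $(\varepsilon/m^2)^{r/(1+r)}$. For estimators that predict from similarities to the sample, the second term is $(\varepsilon/m)^r$. Thus, for $r=1/2$ and fast spectral decay, the RKHS exponent $1$ drops to $2/3$, and to $1/2$ for methods based on the representer theorem. The latter rate is attained by one pass of stochastic gradient descent with complex step sizes, which is also minimax optimal over all bounded symmetric kernels. Finally, we show that the TL1 kernel has a positive decomposition, and that kernel expansions are polynomially suboptimal for it even with uniform inputs.

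## 1 Introduction

Many useful similarity measures are symmetric but not positive definite (PD). Examples are the sigmoid kernel, differences of Gaussians, and the truncated $\ell_1$ (TL1) kernel [HSW+18]. When such a kernel is a difference of two PD kernels, it reproduces a Kreĭn space. Several learning algorithms have been built on this fact, through stabilization [OMCS04, LCC16], minimization on a sphere [OG18], or flipping the spectrum [OG19]. All of them return a kernel expansion over the sample.

For PD kernels the optimal learning rates are known [CDV07, SHS09]. Liu, Shi, Huang, Yang and Suykens [LSH+21] began the corresponding study in RKKS. They consider a sphere-constrained estimator, isolate a hypothesis error caused by indefiniteness, and look for conditions under which the RKHS rates survive. They also leave open whether the TL1 kernel belongs to this framework. Their work raises a question that concerns all algorithms: *how much accuracy is lost because the kernel is indefinite?*

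The closest earlier results are upper bounds. Coefficient-based regularization with indefinite kernels is analyzed in [WZ08, SW11, GS19, MSG22], and reaches the RKHS exponent for sufficiently regular targets. One can also use the functions $k(u,\cdot)$ at random landmarks $u$ as features [BBS08]. Random feature bounds [Bac17, RR17, NM23] then give the RKHS exponent within the range $2r+p>2$, and we claim no novelty for the exponent there. This range excludes the basic Kreĭn-space case $r=1/2$, $p\le1$. To our knowledge, the optimal rates outside it were unknown, and no minimax lower bound specific to indefinite kernels had been proved.

In this paper we answer the question with bounds that match up to constants.

- We find the minimax risk in RKKS, both for arbitrary estimators and for those that predict from similarities to the sample. The two differ by a power of $m$. Hence the representer theorem, which costs nothing in RKHS, has a statistical cost in RKKS.
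- We find the minimax risk over all bounded symmetric kernels, with no positive decomposition assumed.
- We give optimal algorithms. One is stochastic gradient descent with a nearly imaginary step size. The other is a convex regularized problem that adds a function from the negative part of the Kreĭn space to the kernel expansion.
- For the TL1 kernel with uniform inputs, we compute the exact rate of kernel expansions in a range where it is suboptimal.

Section 2 collects notation, Section 3 states the results, and Section 4 describes the algorithms. Section 5 proves the general bounds, with one proof deferred to Appendix A. Section 6 treats the TL1 kernel, and Section 7 concludes.

## 2 Preliminaries

Throughout, $X$ is a compact metric space, $k$ is a continuous symmetric kernel on $X$, and $k_x=k(x,\cdot)$. PD kernels are allowed to be semi-definite. A kernel reproduces a Kreĭn space exactly when it is a difference of two PD kernels [Sch64]. We measure the size of the negative part as follows.

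**Definition 1** (positive decomposition). Let $0\le\varepsilon\le1$. The kernel $k$ has a *positive decomposition of level $\varepsilon$* if $k=k_+-k_-$, where $k_\pm$ are continuous PD kernels with
$$k_+(x,x)+k_-(x,x)\le1,\qquad k_-(x,x)\le\varepsilon\qquad(x\in X).$$
We write $\mathcal H_\pm$ for the RKHSs of $k_\pm$.

Level $0$ means that $k$ is PD. Every continuous positive decomposition has level $1$ after rescaling. At any level, $|k|\le1$.

Given a probability measure $\rho_X$ on $X$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2_{\rho_X}$, and let $(v\otimes v)h=\langle v,h\rangle v$. Denote by $L$ and $L_\pm$ the integral operators of $k$ and $k_\pm$. The eigenvalues $\mu_j$ of $L$ may have both signs. We have
$$L^2=\int k_x\otimes k_x\,d\rho_X(x),\qquad \operatorname{tr}L_-\le\varepsilon .$$

**Lemma 1.** *If $k$ has a positive decomposition of level $\varepsilon$, then $k_x\otimes k_x\preceq L+2L_-$ for all $x$. In particular,*
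$$k_x\otimes k_x\preceq L+2\varepsilon I\qquad(x\in X).\tag{2.1}$$
*Every kernel with $|k|\le1$ satisfies (2.1) with $\varepsilon=1$.*

*Proof.* The Cauchy–Schwarz inequality in $\mathcal H_\pm$ gives $\langle k_\pm(x,\cdot),h\rangle^2\le k_\pm(x,x)\langle h,L_\pm h\rangle$. Hence $\langle k_x,h\rangle^2\le\langle h,(L_++L_-)h\rangle$, and $L_++L_-=L+2L_-$. If $|k|\le1$, then $k_x\otimes k_x\preceq I\preceq L+2I$. ∎

## 3 Problem Setting and Main Results

### 3.1 Problem setting

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a measure $\rho$ on $X\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E[y\mid x]$. The risk of an estimator $f_{\mathbf z}$ is $\mathbb E\|f_{\mathbf z}-f_\rho\|^2$. We write $\pi$ for the projection of $\mathbb R$ onto $[-1,1]$. An estimator may use full knowledge of $k$, and of $k_\pm$ when they exist. It does not know $\rho$.

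**Definition 2** (kernel machine). An estimator is a *kernel machine* if
$$f_{\mathbf z}(x)=\Phi_{\mathbf z}\big(k(x_1,x),\dots,k(x_m,x)\big)$$
for a measurable function $\Phi_{\mathbf z}$, which may depend on the sample and on the whole kernel.

This covers every expansion $b+\sum_i\alpha_ik(x_i,\cdot)$, projected or not, however its coefficients are computed.

### 3.2 Main results

**Assumption 1** (regularity). For some $r>0$, $f_\rho=|L|^rg$ with $\|g\|\le1$.

**Remark:** This is the usual source condition. The range of $|L|^{1/2}$, with the form $\sum_j\langle f,\phi_j\rangle^2/\mu_j$, is the Kreĭn space defined by the eigenpairs $(\mu_j,\phi_j)$. For a PD kernel it is the RKHS. So $r=1/2$ is the well-specified case. A bound on the norm of $f_\rho$ in $\mathcal H_+\oplus\mathcal H_-$ cannot replace this assumption, since it gives kernel machines no uniform rate at all (Section 5.4).

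**Assumption 2** (capacity). For some $0<p\le2$,
$$\mathcal N(\lambda):=\sum_j\frac{\mu_j^2}{\mu_j^2+\lambda^2}\le\lambda^{-p}\qquad(\lambda>0).$$

**Remark:** This holds if $\sum_j|\mu_j|^p\le1$. It is therefore automatic with $p=2$ when $|k|\le1$, and with $p=1$ under Definition 1. For $p<2$ it amounts, up to a constant, to $|\mu_j|=O(j^{-1/p})$.

For a class $\mathscr K$ of pairs $(X,k)$, define
$$\mathcal R_m(\mathscr K)=\sup_{(X,k)\in\mathscr K}\ \inf_{f_{\mathbf z}}\ \sup_\rho\ \mathbb E\|f_{\mathbf z}-f_\rho\|^2,$$
where $\rho$ ranges over the measures satisfying Assumptions 1 and 2. Let $\mathcal R_m^{\rm km}(\mathscr K)$ be the same quantity with the infimum restricted to kernel machines. Let $\mathscr K_\varepsilon$ consist of the kernels with a positive decomposition of level $\varepsilon$, and let $\mathscr K_{\rm all}$ consist of all kernels with $|k|\le1$.

**Theorem 1** (minimax rates in RKKS). *Let $r>0$, $0<p\le1$ and $0\le\varepsilon\le1$. Suppose that $2r+p\ge1$ or $\varepsilon=1$. Then for all $m\ge1$,*
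$$\mathcal R_m^{\rm km}(\mathscr K_\varepsilon)\asymp m^{-\frac{2r}{2r+p}}+\Big(\frac\varepsilon m\Big)^{r},\tag{3.1}$$
$$\mathcal R_m(\mathscr K_\varepsilon)\asymp m^{-\frac{2r}{2r+p}}+\Big(\frac\varepsilon{m^2}\Big)^{\frac r{1+r}}.\tag{3.2}$$
*The implied constants depend only on $r$ and $p$.*

**Theorem 2** (no positive decomposition). *For all $r>0$ and $0<p\le2$, with constants depending only on $r$ and $p$,*
$$\mathcal R_m(\mathscr K_{\rm all})\asymp\mathcal R_m^{\rm km}(\mathscr K_{\rm all})\asymp m^{-\frac{2r}{2r+p}}+m^{-r}.$$

Comparing the terms in Theorem 1 gives the following.

**Corollary 1** (comparison with RKHS). *Fix $\varepsilon>0$, $p\le1$ and $r$ with $2r+p\ge1$. The RKHS rate is attainable over $\mathscr K_\varepsilon$ if and only if $r+p\ge1$. It is attainable by kernel machines if and only if $2r+p\ge2$.*

**Table 1.** The exponent $\Theta$ in the minimax risk $m^{-\Theta}$, for $p\le1\le2r+p$.

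| kernels | estimators | $\Theta$ | $r=\frac12$, $p\to0$ |
|---|---|---|---|
| PD | all, or kernel machines | $2r/(2r+p)$ | $1$ |
| RKKS | all | $2r/\max\{2r+p,\,1+r\}$ | $2/3$ |
| RKKS | kernel machines | $2r/\max\{2r+p,\,2\}$ | $1/2$ |
| bounded symmetric | all, or kernel machines | $2r/\max\{2r+p,\,2\}$ | $1/2$ |

**Remark:** *i)* The new terms already appear when $L$ has one positive and one negative eigenvalue. For kernel machines they appear without label noise.

*ii)* The cause is simple. If a PD kernel vanishes on $A\times A$, then it vanishes on $A\times X$. An indefinite kernel need not. Its eigenfunctions can therefore be shaped, on the bulk of the distribution, by points that are too rare to be sampled.

The same mechanism operates for a standard kernel with uniform inputs, where the rare points are those near a corner of the cube.

**Theorem 3** (TL1 kernel). *Let $X=[0,1]^d$ and $k(x,x')=\max\{\tau-\|x-x'\|_1,0\}$, where $d/2<\tau<d$.*

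*i) The kernel $k$ is a difference of two continuous PD kernels.*

*ii) Put $p=1/2$ if $\tau\ge d-1$, and $p=1$ otherwise. Suppose that*
$$r\ge\frac1{d+3},\qquad \max\{2r+p,\,1+r\}<\frac{2d}{d+3}.$$
*Consider all $\rho$ that have uniform marginal and satisfy Assumption 1. The minimax risk of estimators of the form $\pi(b+\sum_i\alpha_ik_{x_i})$ has exact order $m^{-r(1+3/d)}$. The estimator of Section 4.2 attains the polynomially smaller risk $O(m^{-2r/\max\{2r+p,1+r\}})$.*

**Remark:** For the customary choice $\tau=0.7d$ and $d\ge6$, part *ii)* applies when $\frac1{d+3}\le r<\frac{d-3}{2d+6}$. For $\tau=d-1$, $d\ge10$ and $r=1/2$, the two rates are $m^{-1/2-3/(2d)}$ and $m^{-2/3}$.

## 4 Solutions to Least-Squares in RKKS

### 4.1 Gradient descent with complex step sizes

In the indefinite inner product, the gradient of $\frac12(f(x)-y)^2$ is $(f(x)-y)k_x$. A step of size $\eta$ multiplies the mean error along $\phi_j$ by $1-\eta\mu_j$. For real $\eta$, the directions of one sign are amplified to first order in $\eta$. For nearly imaginary $\eta$, the error rotates instead, and averaging removes it. Oscillatory flows have been used for deterministic self-adjoint equations [Ram07], and complex momentum for games [LAVD22]. For averaged gradient descent with PD kernels, see [DB16].

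Let $\lambda=2^{-J}$ with $J\ge1$. For $j=1,\dots,J$ put
$$s_j=2^{-j},\quad T_j=\Big\lfloor\frac m{2(J-j+1)^2}\Big\rfloor,\quad \beta_j=\frac1{T_js_j},\quad \eta_j=2\beta_j^2+\mathrm i\,\beta_j\sqrt{1-4\beta_j^2}.$$
Then $\sum_jT_j\le m$, $|\eta_j|=\beta_j$ and $\operatorname{Re}\eta_j=2\beta_j^2$. Start from $f^{(0)}=0$. Stage $j$ takes $T_j$ fresh examples, relabelled $(x_t,y_t)$, and computes
$$F_0=f^{(j-1)},\qquad F_t=F_{t-1}-\eta_j\big(F_{t-1}(x_t)-y_t\big)k_{x_t},\qquad f^{(j)}=\frac1{T_j}\sum_{t=0}^{T_j-1}F_t.\tag{4.1}$$
The output $\operatorname{Re}f^{(J)}$ is a real kernel expansion. It needs $O(m^2)$ kernel evaluations and stores $O(m)$ coefficients. It uses neither $k_\pm$ nor an eigendecomposition, and $\lambda$ is its only parameter.

**Theorem 4.** *Suppose that $|k|\le1$ and that (2.1) and Assumptions 1 and 2 hold. If $m\ge2^{11}(\lambda^{-1}+\varepsilon\lambda^{-2})$, then the steps above are well defined and*
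$$\mathbb E\|\operatorname{Re}f^{(J)}-f_\rho\|^2\le C_{r,p}\Big(\lambda^{2r}+\frac{\lambda^{-p}}m\Big).$$

The proof is in Appendix A.

### 4.2 Regularized least-squares beyond the span

Take $N$ unlabelled landmarks $u_1,\dots,u_N$ from $\rho_X$, and $\ell$ labelled examples independent of them. From $\mathbf z$ we obtain these with $N=\lceil m/2\rceil$ and $\ell=\lfloor m/2\rfloor$. For $\lambda>0$ and $\gamma\ge0$, let $f_{\mathbf z,\lambda}$ minimize
$$\frac1{\ell+1}\sum_{j=1}^{\ell}\big(f(x_j)-y_j\big)^2+\lambda^2\Big(N\|\alpha\|_2^2+\frac1\gamma\|h\|_{\mathcal H_-}^2\Big),\qquad f=\sum_{i=1}^N\alpha_ik_{u_i}+h.\tag{4.2}$$
When $\gamma=0$ we set $h=0$; no decomposition is then needed, and (4.2) is a form of coefficient-based regularization. In general, (4.2) is kernel ridge regression with the PD kernel
$$q(x,x')=\frac1N\sum_{i=1}^Nk(u_i,x)k(u_i,x')+\gamma k_-(x,x').$$
Define the regularization error
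$$D(\lambda)=\lambda^2\big\langle f_\rho,(L^2+\lambda^2I)^{-1}f_\rho\big\rangle .$$
Under Assumption 1 with $r\le1$, we have $D(\lambda)\le\lambda^{2r}$.

**Theorem 5.** *Suppose that*
$$k_x\otimes k_x\preceq\frac N{32}\Big(t^{-1}L^2+t(\lambda^2I+\gamma L_-)\Big)\qquad(x\in X,\ t\ge1).\tag{4.3}$$
*Then*
$$\mathbb E\|\pi(f_{\mathbf z,\lambda})-f_\rho\|^2\le9D(\lambda)+\frac8{\ell+1}\Big(\mathcal N(\lambda)+\frac{\gamma\operatorname{tr}L_-}{\lambda^2}\Big).\tag{4.4}$$
*Condition (4.3) holds in each of the following cases:*

*a) $\gamma=0$, inequality (2.1) holds, and $N\ge16\lambda^{-1}+64\varepsilon\lambda^{-2}$;*

*b) $\gamma=64/N$, the kernel satisfies Definition 1, and $N\ge16\lambda^{-1}$.*

**Remark:** By case *a)*, enough unlabelled landmarks restore the RKHS rate for $r\le1$. The loss in Theorems 1 and 2 is thus due to a shortage of inputs rather than of labels.

## 5 Framework of Proofs

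Sections 5.1–5.3 prove Theorem 5. Section 5.4 gives the lower bounds, and Section 5.5 completes Theorems 1 and 2.

### 5.1 Error Decomposition

The integral operator of $q$ is $L_q=\widehat Q+\gamma L_-$, where $\widehat Q=\frac1N\sum_ik_{u_i}\otimes k_{u_i}$ has expectation $L^2$. The next bound uses a leave-one-out argument in the manner of [FW02].

**Proposition 1.** *Conditionally on the landmarks, $\mathbb E\|\pi(f_{\mathbf z,\lambda})-f_\rho\|^2\le D(\lambda)+P+S$. Here the hypothesis error $P$ and the sample error $S$ are*
$$P=\lambda^2\langle f_\rho,(L_q+\lambda^2I)^{-1}f_\rho\rangle-D(\lambda),\qquad S=\frac8{\ell+1}\operatorname{tr}\big[L_q(L_q+\lambda^2I)^{-1}\big].$$

*Proof.* Write $\mathcal E(f)=\int(f(x)-y)^2d\rho$. Draw one more example. Let $\tilde f$ minimize (4.2) with the sum taken over all $\ell+1$ examples, and let $f^{-i}$ minimize it with example $i$ omitted. Let $G$ be the Gram matrix of $q$ on these examples, and put $H=G(G+(\ell+1)\lambda^2I)^{-1}$. The leave-one-out identity for ridge regression reads
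$$y_i-\tilde f(x_i)=(1-H_{ii})\big(y_i-f^{-i}(x_i)\big).$$
The residual $\Delta_i=y_i-\pi(f^{-i}(x_i))$ satisfies $|\Delta_i|\le\min\{2,|y_i-f^{-i}(x_i)|\}$. Since $1-2H_{ii}\le(1-H_{ii})^2$, we obtain
$$\Delta_i^2\le(y_i-\tilde f(x_i))^2+8H_{ii}.$$
By exchangeability, $\mathbb E\Delta_i^2=\mathbb E\,\mathcal E(\pi(f_{\mathbf z,\lambda}))$. Averaging over $i$ and using the minimality of $\tilde f$ gives
$$\mathbb E\,\mathcal E(\pi(f_{\mathbf z,\lambda}))\le\inf_{f\in\mathcal H_q}\big\{\mathcal E(f)+\lambda^2\|f\|_{\mathcal H_q}^2\big\}+\frac8{\ell+1}\mathbb E\operatorname{tr}H,$$
where $\mathcal H_q$ is the RKHS of $q$. The infimum equals $\mathcal E(f_\rho)+D(\lambda)+P$.

The map $A\mapsto\operatorname{tr}[A(A+\lambda^2I)^{-1}]$ is concave on positive trace-class operators. Its value at the empirical covariance operator on $\mathcal H_q$ is $\operatorname{tr}H$. The mean of that operator has the same nonzero eigenvalues as $L_q$, so Jensen's inequality finishes the proof. ∎

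### 5.2 Bound Hypothesis Error

Matrix concentration would lose a logarithm here. We avoid it by correcting each Monte Carlo error with a fresh batch, as in the golfing scheme of [Gro11]. Each correction takes place at a coarser spectral scale, so the batch sizes can decrease geometrically.

**Proposition 2.** *Let $v_1,\dots,v_N$ be independent copies of a bounded random vector $v$ in a separable Hilbert space. Put $Q=\mathbb E\,v\otimes v$ and $\widehat Q=\frac1N\sum_iv_i\otimes v_i$. Let $B$ be a positive invertible operator such that, almost surely,*
$$v\otimes v\preceq\tfrac N{32}(t^{-1}Q+tB)\qquad(t\ge1).$$
*Then $\mathbb E(\widehat Q+B)^{-1}\preceq9(Q+B)^{-1}$.*

*Proof.* Replacing $v$ by $B^{-1/2}v$, we may assume $B=I$. Put $J=\lfloor\log_2N\rfloor$, $t_j=2^j$ and
$$|\xi|_j^2=t_j^2\langle\xi,(Q+t_j^2I)^{-1}\xi\rangle .$$
The hypothesis says that $|v|_j^2\le Nt_j/32$. Taking its expectation at $t=t_J>N/2$ gives $Q\preceq t_J^2I$, and hence $\|\xi\|^2\le2|\xi|_J^2$.

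For $0\le j<J$, choose disjoint batches of sizes $n_j=\lfloor N/2^{j+1}\rfloor\ge N/(4t_j)$. Let $\widehat Q_j$ be the average of $v_i\otimes v_i$ over batch $j$. Fix a vector $f$ and define
$$\xi_0=f,\qquad\psi_j=(Q+t_j^2I)^{-1}\xi_j,\qquad\xi_{j+1}=(Q-\widehat Q_j)\psi_j.$$
Then
$$\xi_j=\widehat Q_j\psi_j+t_j^2\psi_j+\xi_{j+1},\qquad |\xi_j|_j^2=t_j^2\langle\psi_j,Q\psi_j\rangle+\|t_j^2\psi_j\|^2.\tag{5.1}$$
Batch $j$ is independent of $\psi_j$, so
$$\mathbb E|\xi_{j+1}|_{j+1}^2\le\frac1{n_j}\cdot\frac{Nt_{j+1}}{32}\,\mathbb E\langle\psi_j,Q\psi_j\rangle\le\frac14\mathbb E|\xi_j|_j^2.$$
Therefore $\mathbb E|\xi_j|_j^2\le4^{-j}|f|_0^2$.

Summing the first identity in (5.1) gives $f=\sum_i\alpha_iv_i+e$. Here $\alpha_i=\langle v_i,\psi_j\rangle/n_j$ for $i$ in batch $j$, unused vectors have coefficient zero, and $e=\sum_{j<J}t_j^2\psi_j+\xi_J$. By the second identity,
$$(\mathbb E\|e\|^2)^{1/2}\le\Big(\sum_{j<J}2^{-j}+\sqrt2\,2^{-J}\Big)|f|_0\le2|f|_0,$$
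$$N\,\mathbb E\|\alpha\|_2^2=\sum_{j<J}\frac N{n_j}\mathbb E\langle\psi_j,Q\psi_j\rangle\le4\sum_{j\ge0}8^{-j}|f|_0^2\le5|f|_0^2.$$
The claim follows from $\langle f,(\widehat Q+I)^{-1}f\rangle=\min_\alpha\{\|f-\sum_i\alpha_iv_i\|^2+N\|\alpha\|_2^2\}$. ∎

Under (4.3), apply Proposition 2 with $v=k_u$ and $B=\lambda^2I+\gamma L_-$. This gives $D(\lambda)+\mathbb EP\le9D(\lambda)$.

### 5.3 Estimate Sample Error

Jensen's inequality over the landmarks yields
$$\frac{\ell+1}8\,\mathbb ES\le\operatorname{tr}\big[(L^2+\gamma L_-)(L^2+\gamma L_-+\lambda^2I)^{-1}\big]\le\mathcal N(\lambda)+\frac{\gamma\operatorname{tr}L_-}{\lambda^2}.$$
This proves (4.4). Cases *a)* and *b)* follow from Lemma 1 and the inequality $L\preceq\frac1{2\lambda}(t^{-1}L^2+t\lambda^2I)$. The proof of Theorem 5 is complete. ∎

### 5.4 Lower Bounds

We begin with a standard form of Assouad's argument [Tsy09].

**Lemma 2.** *Let $x$ be uniform on $\{1,\dots,n\}$, and let $y\in\{\pm1\}$ have conditional mean $\theta\sigma_x$, where $\sigma\in\{\pm1\}^n$ and $\theta>0$. If $\theta^2\le\min\{1/4,\,n/(8m)\}$, then every estimator has risk at least $\theta^2/4$ for some $\sigma$.*

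*Proof.* Consider two sign vectors that differ in one coordinate. The Kullback–Leibler divergence between the sample laws is $\frac mn\theta\log\frac{1+\theta}{1-\theta}\le4m\theta^2/n\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. Under the uniform prior, the sign of $f_{\mathbf z}(i)$ therefore differs from $\sigma_i$ with probability at least $\frac14$. In that event the squared error at $i$ is at least $\theta^2$. ∎

The next lemma describes the effect of one rare point. Put $w=4^{-1-1/p}/m$.

**Lemma 3.** *Let $A\subset X$ be finite, let $o\in X\setminus A$, and let $\sigma:A\to\{\pm1\}$. Suppose that $k=0$ on $A\times A$, that $|k(o,o)|\le1$, and that $k(o,\cdot)=\delta\sigma$ on $A$, where $\sqrt w\le\delta\le1$. Let $\rho_X$ give mass $w$ to $o$ and spread the rest uniformly on $A$. Then Assumption 2 holds. Moreover, $f_\rho=\theta\sigma\mathbf 1_A$ satisfies Assumption 1 whenever $\theta^2\le(\delta^2w/16)^r$.*

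*Proof.* The functions $\sigma\mathbf 1_A/\sqrt{1-w}$ and $\mathbf 1_{\{o\}}/\sqrt w$ are orthonormal. The operator $L$ vanishes on their orthogonal complement, and on their span it has the matrix
$$\begin{pmatrix}0&\delta\sqrt{w(1-w)}\\ \delta\sqrt{w(1-w)}&w\,k(o,o)\end{pmatrix}.$$
Both eigenvalues have modulus at most $2\delta\sqrt w\le2^{-1/p}$, so $\sum_j|\mu_j|^p\le1$. Their product has modulus at least $\delta^2w/2$. Hence both have modulus at least $\delta\sqrt w/4$, which gives the last claim. ∎

The sample misses $o$ with probability at least $1-mw\ge\frac12$. Conditionally on this event, its inputs are independent and uniform on $A$.

**The classical term.** Let $X=\{1,\dots,n\}$ carry the uniform measure, where $n\asymp m^{p/(2r+p)}$ is a power of two. For $p\le1$, take the kernel matrix $n^{1-1/p}I$, which has level $0$. For $1<p\le2$, take $n^{1/2-1/p}$ times a symmetric Hadamard matrix, so that $|k|\le1$. In both cases $|L|=n^{-1/p}I$, and Assumption 2 holds. Lemma 2 with $\theta^2=\min\{1/4,\,n/(8m),\,n^{-2r/p}\}$ gives the lower bound $c\,m^{-2r/(2r+p)}$ for all estimators.

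This term dominates $m^{-1}$. If $2r+p\ge1$, it also dominates $m^{-2r}$.

**The second term in (3.1).** We may assume $\varepsilon\ge1/m$, since otherwise $2r+p\ge1$ and $(\varepsilon/m)^r\le m^{-2r}$. Let $A=\{-1,1\}$ and $X=A\cup\{o\}$. Define $k_\pm(x,x')=\varphi_\pm(x)\varphi_\pm(x')$, where
$$\varphi_+(x)=\varphi_-(x)=x\sqrt{\varepsilon/2}\quad(x\in A),\qquad\varphi_+(o)=1,\quad\varphi_-(o)=0.$$
This decomposition has level $\varepsilon$. Lemma 3 applies with $\sigma(x)=x$, $\delta^2=\varepsilon/2$ and $\theta^2=(\varepsilon w/32)^r$. Take $y=f_\rho(x)$.

If the sample misses $o$, then $k(x_i,\pm1)=0$ for all $i$. Every kernel machine then has $f_{\mathbf z}(1)=f_{\mathbf z}(-1)$, and its squared error is at least $(1-w)\theta^2$. Its risk is therefore at least $\theta^2/4\ge c(\varepsilon/m)^r$.

**Remark:** In this example take $\varepsilon=1$ and $f_\rho=\varphi_-$. This target has norm one in the two-dimensional space $\mathcal H_+\oplus\mathcal H_-$, yet every kernel machine has risk at least $1/8$. Thus regularity and capacity conditions on the associated RKHS alone, such as those used for the Hilbertian regularizer in [LSH+21, Section 3.2], cannot give a rate that is uniform in $\rho$ for an expansion over the sample.

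**The second term in (3.2).** Put $\lambda_*=(\varepsilon/m^2)^{1/(2+2r)}$, so that the term is $\lambda_*^{2r}$. We may assume $m\lambda_*^{2r}\ge1$ and $\lambda_*\ge1/m$, since otherwise the classical term dominates. (The second inequality is automatic when $\varepsilon=1$.)

Let $n=\lceil m\lambda_*^{2r}\rceil$, $A=\{1,\dots,n\}$ and $X=A\cup\{\pm1\}^n$. Let $k_\pm$ be the Euclidean inner products of the features
$$\varphi_+(i)=\varphi_-(i)=\sqrt{\varepsilon/2}\;e_i,\qquad\varphi_+(\sigma)=\sigma/\sqrt n,\qquad\varphi_-(\sigma)=0 .$$
This decomposition has level $\varepsilon$. The kernel vanishes on $A\times A$, and $k(\sigma,i)=\delta\sigma_i$, where
$$\delta^2=\frac\varepsilon{2n}\ge\frac{m\lambda_*^2}4\ge w.$$
For each $\sigma$, use the marginal of Lemma 3 with $o=\sigma$, and labels in $\{\pm1\}$ with mean $\theta\sigma\mathbf 1_A$. Choose
$$\theta^2=\min\{1/4,\ n/(8m),\ (\delta^2w/16)^r\}\ge c\lambda_*^{2r}.$$
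The kernel is the same for all $\sigma$. Conditionally on missing $o$, the estimator faces the problem of Lemma 2. Its risk is therefore at least $\theta^2/16$ for some $\sigma$.

**The second term in Theorem 2.** Repeat the last construction with $n=2m$, with $k(\sigma,i)=k(i,\sigma)=\sigma_i$, and with $k=0$ on all other pairs. Now $\delta=1$, and $\theta^2=\min\{1/4,(w/16)^r\}\ge c\,m^{-r}$.

### 5.5 Derive Learning Rates

For the upper bound in (3.1), put
$$\lambda_0=\max\big\{m^{-1/(2r+p)},\ 2^6\sqrt{\varepsilon/m},\ 2^{12}/m\big\}.$$
If $\lambda_0>1/2$, the zero estimator has risk at most $1\le4^r\lambda_0^{2r}$. Otherwise apply Theorem 4 with the power of two $\lambda\in[\lambda_0,2\lambda_0)$. In either case the risk is at most $C\lambda_0^{2r}$. When $2r+p\ge1$ or $\varepsilon=1$, the third entry of the maximum is at most a constant times one of the others. This proves (3.1). By the last statement of Lemma 1, the same argument with $\varepsilon=1$ proves Theorem 2.

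For (3.2) with $r>1$, use (3.1) and $(\varepsilon/m)^r\le1/m$. For $r\le1$, use case *b)* of Theorem 5 with $\lambda=\max\{m^{-1/(2r+p)},\lambda_*,32/m\}$. The risk is at most
$$9\lambda^{2r}+\frac{16}m\Big(\lambda^{-p}+\frac{128\,\varepsilon}{m\lambda^2}\Big)\le C\lambda^{2r},$$
and the entry $32/m$ is again dominated. This completes the proof of Theorem 1. ∎

## 6 The TL1 Kernel

This section proves Theorem 3. Constants may depend on $d$, $\tau$ and $r$. The hypotheses of part *ii)* force $d\ge4$ and $r<1$. We call a function *additive* if it is a sum of functions of single coordinates.

### 6.1 Positive decomposition and eigenvalues

We use a classical logarithmic estimate for piecewise linear phases [Kah70]; the related theory of $\ell_1$-summability is developed in [BX97]. On $[-1,1]$, the Fourier coefficients of $t\mapsto e^{\mathrm iv|t|}$ satisfy
$$\Big|\int_0^1e^{\mathrm ivt}\cos(\pi jt)\,dt\Big|\le\min\Big\{1,\frac{2|v|}{|v^2-\pi^2j^2|}\Big\}.$$
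Their absolute sum is therefore at most $C\log(2+|v|)$. The triangle function can be written as $(\tau-|t|)_+=\int e^{\mathrm ivt}\psi(v)\,dv$ with $|\psi(v)|\le C/(1+v^2)$. Hence
$$(\tau-\|t\|_1)_+=\int\prod_{j=1}^de^{\mathrm iv|t_j|}\,\psi(v)\,dv .$$
The Fourier coefficients of this function on $[-1,1]^d$ have absolute sum at most $C\int\log^d(2+|v|)(1+v^2)^{-1}dv<\infty$. The function is real and even, so
$$k(x,x')=\sum_{j\in\mathbb Z^d}a_j\cos\big(\pi j\cdot(x-x')\big),\qquad a_j\in\mathbb R,\quad\sum_j|a_j|<\infty.$$
Splitting the sum by the sign of $a_j$ proves part *i)*. It also shows that $L$ has finite trace norm, so $\mathcal N(\lambda)\le C\lambda^{-1}$.

Now let $\tau\ge d-1$. At most one $\sigma\in\{\pm1\}^d$ can satisfy $\sigma\cdot(x-x')>\tau$, so
$$k(x,x')=\tau-\|x-x'\|_1+\sum_\sigma\big(\sigma\cdot(x-x')-\tau\big)_+.$$
Up to a finite-rank term, $k$ is thus a finite linear combination of kernels $(a(x)-a(x')-c)_+$ with $a$ linear and nonzero. Cut the range of $a$ into $n$ equal intervals, and replace such a kernel by zero on the product cells that meet its kink. The result has rank at most $2n$. The change is $O(1/n)$ on a set of measure $O(1/n)$, so its squared Hilbert–Schmidt norm is $O(n^{-3})$. Hence $\mathcal N(\lambda)\le C(n+n^{-3}\lambda^{-2})$, and we take $n=\lceil\lambda^{-1/2}\rceil$.

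In both cases, $\mathcal N(\lambda)\le C\lambda^{-p}$ for $\lambda\le1$.

### 6.2 Upper bounds

After rescaling, $k$ has level $1$. For large $m$, case *b)* of Theorem 5 with $\lambda=m^{-1/\max\{2r+p,1+r\}}$ gives the last assertion of part *ii)*.

For kernel expansions we verify (4.3) with $\gamma=0$. Fix $x\in X$ and a cube of side $\delta\le1$ that contains $x$ and lies in $X$. On this cube choose the affine weight $W$ with $\int W\Lambda=\Lambda(x)$ for every affine function $\Lambda$, and extend it by zero. By scaling, $\|W\|_\infty\le C\delta^{-d}$, so $\|W\|^2\le C\delta^{-d}$.

Since $k$ is Lipschitz, $|k_x-LW|\le C\delta$ everywhere. This difference vanishes at $x'$ unless one of the finitely many hyperplanes on which $k(\cdot,x')$ has a kink meets the cube. Such points $x'$ have measure $O(\delta)$. Hence $\|k_x-LW\|^2\le C\delta^3$. Writing $\langle k_x,h\rangle=\langle W,Lh\rangle+\langle k_x-LW,h\rangle$, we obtain
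$$k_x\otimes k_x\preceq C_1\big(\delta^{-d}L^2+\delta^3I\big).$$
This also holds for $\delta>1$, because $k$ is bounded.

Take $\delta^d=32C_1t/N$. Since $t^{3/d}\le t$, condition (4.3) holds with $\lambda^2=(32C_1/N)^{1+3/d}$. As $2r+p<2d/(d+3)$, we have $\lambda^{-p}/m\le C\lambda^{2r}$. So (4.4) gives the risk $O(m^{-r(1+3/d)})$.

### 6.3 Lower bound

Fix a closed cube $\Omega\subset(\frac12,1)^d$ centred at $(\tau/d,\dots,\tau/d)$, of side $4\varrho$. Let $\Omega'$ be the concentric cube of side $2\varrho$. For $a\in(\frac12,1)$ and $b\in[0,1]$, convexity gives $|a-b|\le a-(2a-1)b$. Thus, for some $c_0>0$,
$$\|x-x'\|_1\le\|x\|_1-c_0\|x'\|_1\qquad(x\in\Omega,\ x'\in X).$$
Let $h=c_1m^{-1/d}$, with $c_1$ so small that $dh\le\varrho$ and $m(dh/c_0)^d\le\frac12$. With probability at least $\frac12$, all sample points satisfy $\|x_i\|_1\ge dh/c_0$. In that event $k(x_i,x)=\tau-\|x-x_i\|_1$ on
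$$\Omega_h=\{x\in\Omega:\|x\|_1\le\tau+dh\}.$$
Every expansion $f=b+\sum_i\alpha_ik_{x_i}$ is then additive on $\Omega_h$.

We now construct the target. Let $\chi=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1]}$, let $g(t)=\prod_{j=1}^d\chi(t_j/h)$, and put $F=Lg$. The function $g$ is supported in $[0,h]^d$ and is orthogonal to all additive functions. Hence $F(x)=0$ unless $|\,\|x\|_1-\tau|\le dh$, and $|F|\le dh^{d+1}$. On $\Omega$,
$$F(x)=h^{d+1}\Psi\Big(\frac{\|x\|_1-\tau}h\Big),\qquad\Psi(s)=\int(t-s)_+\,\chi^{*d}(t)\,dt,$$
where $\chi^{*d}$ is the $d$-fold convolution. The function $\Psi$ vanishes outside $(0,d)$, and it is nonzero because $\Psi''=\chi^{*d}$. It follows that
$$\|F\|^2\asymp\int_{\Omega'}F^2\asymp h^{2d+3},\qquad\|g\|^2=h^d.$$
By Hölder's inequality, $\||L|^{1-r}g\|\le\|g\|^r\|F\|^{1-r}$. So $f_\rho=c_2F/(\|g\|^r\|F\|^{1-r})$ satisfies Assumption 1 for $0<c_2\le1$, and
$$\int_{\Omega'}f_\rho^2\asymp c_2^2h^{r(d+3)},\qquad\|f_\rho\|_\infty^2\le Cc_2^2h^{r(d+3)-1}.$$
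Since $r(d+3)\ge1$, a small constant $c_2$ makes $|f_\rho|\le\frac12$. Take $y=f_\rho(x)$.

Let $x\in\Omega'$ with $f_\rho(x)\ne0$. The four points
$$x,\qquad x-dh\,e_1,\qquad x-dh\,e_2,\qquad x-dh(e_1+e_2)$$
lie in $\Omega_h$, and $f_\rho$ vanishes at the last three. The mixed difference of the additive function $f$ over these points is zero. Hence $|f-f_\rho|\ge|f_\rho(x)|/4$ at one of them. The same holds for $\pi(f)$, because $|\pi(f)-f_\rho|\ge\min\{\frac12,|f-f_\rho|\}$. Integrating over $\Omega'$ gives
$$\|\pi(f)-f_\rho\|^2\ge\frac1{64}\int_{\Omega'}f_\rho^2\ge c\,m^{-r(1+3/d)}$$
with probability at least $\frac12$. This proves Theorem 3. ∎

## 7 Conclusion

We have determined when learning in RKKS is as fast as learning in RKHS, and by how much it is slower otherwise. Part of the loss affects every estimator. A further part comes from predicting through similarities to the sample, and it can be removed when a positive decomposition is available. Our bounds hold in expectation for bounded outputs. The dependence on $\varepsilon\to0$ in the range $2r+p<1$ remains open, as do the rates for other loss functions.

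## Appendix A. Proof of Theorem 4

We work in the complexification of $L^2_{\rho_X}$. Put
$$\nu_j=\frac{s_j+\varepsilon}{T_js_j^2}=\beta_j+\varepsilon T_j\beta_j^2,\qquad\omega_s(\mu)=\min\{1,\,2s/|\mu|\}.$$
Since $m\ge2^{11+J}$, we have $T_j\ge m/(4(J-j+1)^2)$. Therefore
$$\sum_j\nu_j\le\frac4m\Big(\frac1\lambda+\frac\varepsilon{\lambda^2}\Big)\sum_{i\ge0}(i+1)^22^{-i}\le\frac1{32}.$$
In particular $\beta_j<\frac12$, so the steps are well defined, and $\exp(8\sum_j\nu_j)\le\frac32$.

Below, $\mu$ ranges over the spectrum of $L$. Integrating (2.1) gives $\mu^2\le\mu+2\varepsilon$. For any bounded function $\Gamma$, conjugating (2.1) by $\Gamma(L)$ gives
$$\|\Gamma(L)k_x\|^2\le\sup_\mu\,(\mu+2\varepsilon)|\Gamma(\mu)|^2.\tag{A.1}$$
From this and from $\min\{\mu^2,4s^2\}\le5s^2\mu^2/(\mu^2+s^2)$, we get
$$\|\omega_s(L)k_x\|^2\le2(s+\varepsilon),\qquad\int\|\omega_s(L)k_x\|^2d\rho_X\le5s^2\mathcal N(s).\tag{A.2}$$

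**Step 1: The mean dynamics.** Fix a stage, condition on the earlier ones, and drop the index $j$. Put $U=I-\eta L$ and $\vartheta=1+8\varepsilon\beta^2$, so that $\vartheta^T\le e^{8\nu}$. We have
$$|1-\eta\mu|^2=1-4\beta^2\mu+\beta^2\mu^2\le\vartheta-3\beta^2(\mu+2\varepsilon).$$
Hence $\|U^t\|\le e^{4\nu}$ for $t\le T$. Bounding a geometric sum termwise or in closed form gives
$$\Big|\frac1T\sum_{t<n}(1-\eta\mu)^t\Big|\le e^{4\nu}\omega_s(\mu)\qquad(n\le T).\tag{A.3}$$
With $z=|1-\eta\mu|^2$, we also have
$$3\beta^2(\mu+2\varepsilon)\sum_{t<T}z^t\le(\vartheta-z)\sum_{t<T}z^t\vartheta^{T-1-t}\le\vartheta^T\le\tfrac32 .$$
By (A.1),
$$\beta^2\sum_{t<T}\|U^tk_x\|^2\le\tfrac12\qquad(x\in X).\tag{A.4}$$

**Step 2: Second moments within a stage.** Let $\zeta_t=y_t-f_\rho(x_t)$. Given $x_t$, it has mean zero and variance at most one. Write $F_t-f_\rho=a_t+b_t$, where $a_0=F_0-f_\rho$, $b_0=0$, and
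$$a_t=a_{t-1}-\eta\,a_{t-1}(x_t)k_{x_t},\qquad b_t=b_{t-1}-\eta\big(b_{t-1}(x_t)-\zeta_t\big)k_{x_t}.$$
We bound $a_t$ in mean square and $b_t$ pointwise.

First,
$$a_t=U^ta_0-\eta\sum_{u=1}^tU^{t-u}\big[a_{u-1}(x_u)k_{x_u}-La_{u-1}\big].$$
The brackets are martingale differences, so
$$\mathbb E\|a_t\|^2\le\tfrac32\|a_0\|^2+\beta^2\sum_{u=1}^t\mathbb E\big[|a_{u-1}(x_u)|^2\|U^{t-u}k_{x_u}\|^2\big].$$
Sum over $t<T$, exchange the sums, and apply (A.4). The last term contributes at most half of the left side. Thus
$$\sum_{t<T}\mathbb E\|a_t\|^2\le3T\|a_0\|^2.\tag{A.5}$$

The analogous expansion of $b_t$ holds pointwise. Iterated kernels are symmetric, so $(U^nk_{x'})(x)=(U^nk_x)(x')$. Let $V=\max_{t\le T}\sup_x\mathbb E|b_t(x)|^2$, which is finite. Since $b_{u-1}$ is independent of $(x_u,y_u)$, (A.4) gives
$$\mathbb E|b_t(x)|^2\le\beta^2\sum_{u=1}^t\mathbb E\Big[|b_{u-1}(x_u)-\zeta_u|^2\,|(U^{t-u}k_x)(x_u)|^2\Big]\le\frac{V+1}2.$$
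Hence $V\le1$, and
$$\mathbb E\big[\,|F_{t-1}(x_t)-y_t|^2\mid x_t=x\big]\le2\,\mathbb E|a_{t-1}(x)|^2+3.$$
Combining this with (A.2) and (A.5), for every $s'>0$ we obtain
$$\sum_{t=1}^T\mathbb E\Big[|F_{t-1}(x_t)-y_t|^2\|\omega_{s'}(L)k_{x_t}\|^2\Big]\le T\Big(12(s'+\varepsilon)\|a_0\|^2+15s'^2\mathcal N(s')\Big).\tag{A.6}$$

**Step 3: Combining the stages.** Let $E_j=f^{(j)}-f_\rho$ and $A_j=\mathbb E\|E_j\|^2$. In stage $j$, let $\xi_{j,t}$ be $(F_{t-1}(x_t)-y_t)k_{x_t}$ minus its conditional expectation given the past. Then
$$E_j=R_j(L)E_{j-1}-\sum_{t=1}^{T_j-1}W_{j,t}(L)\xi_{j,t},$$
where
$$R_j(\mu)=\frac1{T_j}\sum_{n<T_j}(1-\eta_j\mu)^n,\qquad W_{j,t}(\mu)=\frac{\eta_j}{T_j}\sum_{n<T_j-t}(1-\eta_j\mu)^n.$$
Unroll this recursion up to stage $l$. By (A.3), the multiplier of $\xi_{j,t}$ satisfies
$$|R_l\cdots R_{j+1}W_{j,t}|^2\le\tfrac32\beta_j^2\,\omega_{s_l}^2\qquad(j\le l).$$
The $\xi_{j,t}$ are martingale differences. Using (A.6) with $s'=s_l\le s_j$, we get
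$$A_l\le\|R_l(L)\cdots R_1(L)f_\rho\|^2+23\,s_l^{2-p}\sum_{j\le l}\frac1{T_js_j^2}+18\sum_{j\le l}\nu_jA_{j-1}.\tag{A.7}$$

For the first term, suppose $2^{n-1}s_l<|\mu|\le2^ns_l$ with $1\le n\le l$. The factors $\omega_{s_{l-i}}(\mu)\le2^{i+2-n}$, for $0\le i\le n-2$, show that
$$|\mu|^r\prod_{j\le l}\omega_{s_j}(\mu)\le s_l^r\,2^{nr-(n-1)(n-2)/2}\le C_rs_l^r.$$
The same bound is trivial for $|\mu|\le s_l$. By (A.3) and Assumption 1, the first term of (A.7) is at most $Cs_l^{2r}$.

For the second term,
$$\sum_{j\le l}\frac1{T_js_j^2}\le\frac{4(J-l+1)^2}{ms_l^2}\sum_{i\ge0}(i+1)^24^{-i}\le\frac{12(J-l+1)^2}{ms_l^2}.$$
Since $s_l=2^{J-l}\lambda$ and $p>0$, this term is at most $C\lambda^{-p}/m$.

**Step 4: Solving the recursion.** Put $B_l=C(s_l^{2r}+\lambda^{-p}/m)$, with $s_0=1$. We have shown that
$$A_l\le B_l+18\sum_{j\le l}\nu_jA_{j-1}\qquad(0\le l\le J).$$
As $18\sum_j\nu_j\le1$, the discrete Gronwall inequality gives $A_J\le B_J+18e\sum_j\nu_jB_{j-1}$. It remains to bound
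$$\sum_j\nu_js_j^{2r}\le\frac4m\sum_j(J-j+1)^2\big(s_j^{2r-1}+\varepsilon s_j^{2r-2}\big).$$
Consider the two powers separately. If the exponent is negative, the corresponding sum is at most a constant times its last term. This gives $C\lambda^{2r-1}/m$ or $C\varepsilon\lambda^{2r-2}/m$, and both are at most $C\lambda^{2r}$ by the hypothesis on $m$. If the exponent is nonnegative, the contribution is at most $4J^3/m\le C\lambda^{-p}/m$.

Hence $A_J\le C(\lambda^{2r}+\lambda^{-p}/m)$. Taking the real part does not increase the error. ∎
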